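\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,booktabs,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\mn}{\mathrm{min}}
\newcommand{\wet}{\mathrm{wet}}

\title{A Counting Proof of Consistency for Partial-Label Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial-label regression, a real-valued predictor is trained on inputs
whose labels are hidden in finite sets of candidates. Cheng, Wang, Feng, Zhang
and An showed that minimizing the least candidate loss, or a suitably weighted
candidate loss, recovers the supervised optimum, and they stated the rate
$\mathcal{O}(1/\sqrt n)$. We give an elementary, self-contained proof. That
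the minimizers agree follows from a known conditioning inequality. For
convergence, we replace uniform deviation bounds by one count: among $n+k$
examples, how many $k$-subsets are missed entirely by the model trained on the
other $n$? This count and Markov's inequality give the faster rate
$\mathcal{O}(\log n/n)$ for both methods. Three examples explain the
conventions that the original statements need.
\end{abstract}

\section{Introduction}
Exact labels are often harder to obtain than short lists of plausible ones.
\emph{Partial-label learning} \citep{cour} is the form of weak supervision in
which the learner sees such a list for every input and knows that the correct
label is on it. \citet{cheng} studied its real-valued version,
\emph{partial-label regression}. Their identification method charges a
prediction for its best candidate, and their progressive identification method
charges a weighted average over the candidates.

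Their main result is that both methods are \emph{model-consistent}: training
on candidate sets leads, in the limit, to the model that is optimal for the
true labels. The result has a population part (their Theorems 1 and 3), which
identifies the risk minimizer, and a sampling part (their Theorems 2 and 4),
which bounds the estimation error. Most of the work lies in the sampling part,
where they invoke a uniform deviation theorem.

However, \emph{under their assumptions the learned model has zero training
loss, so no empirical average needs to be compared with its mean}. It is
enough to count the sets of examples that the model can miss. This leads to
the following contributions:
\begin{itemize}
\item We prove the sampling part by counting held-out sets. Markov's
inequality is the only tail bound used, and the one combinatorial lemma is
proved in full.
\item We obtain the rate $\mathcal{O}(\log n/n)$. It implies the stated
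$\mathcal{O}(1/\sqrt n)$, whereas the estimate displayed in the original proof
gives $\mathcal{O}(\sqrt{\log n/n})$.
\item We treat both the capacity hypothesis used in the original proof and,
for the usual regression losses, the different one printed in the original
statement. Neither case needs a bound on the number of candidates.
\item We derive the results for the weighted method from the same two steps,
including for the softmax weights that \citet{cheng} use in practice.
\end{itemize}

\section{Preliminaries}
This section reviews the earlier proofs, credits the ideas we use, and fixes
the regression setting.

\paragraph{Partial-Label Learning.}
\citet{cour} introduced the ambiguity degree and compared the probability of
a wrong prediction with that of a prediction outside the candidate set.
Inequality~\eqref{eq:compare} below is theirs. Its proof works for real labels,
and it replaces the integral calculations and contradiction arguments of
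\citet{cheng}. We claim no improvement on \citet{cour} in this step. Related
consistency theorems for the least candidate loss are due to \citet{lv} and
\citet{cabannes}.

Our simplification is in the sampling part. \citet{cheng} use Theorem 10.6 of
\citet{mohri}, which rests on Rademacher complexity, as do the bounds of
\citet{lv} and \citet{wang}. The closest and most elementary earlier proof
that we know for partial labels is that of \citet{liu}. It treats finitely
many labels, and it already exploits zero training error through the
double-sample method. Table~\ref{tab} compares the ingredients.

\begin{table}[h]
\centering\small
\begin{tabular}{lp{7.2cm}l}
\toprule
Proof & Ingredients besides the Sauer--Shelah lemma & Rate\\
\midrule
\citet{cheng} & McDiarmid's inequality, symmetrization and Massart's lemma
(inside the cited theorem); a risk decomposition & $\sqrt{\log n/n}$\\
\citet{liu} & A second sample, a Chernoff bound, random swaps, a union bound
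& $\log n/n$\\
This paper & Linearity of expectation, Markov's inequality & $\log n/n$\\
\bottomrule
\end{tabular}
\caption{The sampling step in three proofs.}
\label{tab}
\end{table}

\paragraph{Counting Arguments.}
At tolerance zero, the bound in our Lemma~\ref{lem:count} is the classical one
for consistent learners \citep{blumer}. Its proof combines two known ideas.
One is to compute moments of an error probability by symmetry among
subsamples, as \citet{campi} do for sampled convex programs. The other is to
count traces on a sample split into unequal parts, as in \citet{komlos}.
Lemma~\ref{lem:sauer} is due to \citet{sauer} and \citet{shelah}, and we
reproduce the induction associated with \citet{pajor}.

\paragraph{Regression.}
Let $(X,Y)$ be an input and its label, with $Y\in\Y\subseteq\mathbb{R}$. Let
$\F$ be a class of real-valued models, and put $R(f)=\E\,\ell(f(X),Y)$. The
loss is nonnegative, and $\ell(u,y)=0$ exactly when $u=y$. The original proof
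also uses this property, when it infers from zero loss that a prediction is a
candidate. As in \citet{cheng}, some $f^\star\in\F$ has $R(f^\star)=0$. Thus
$Y=f^\star(X)$ almost surely. Models are \emph{equivalent} if they agree at $X$
almost surely.

We call $\ell$ a \emph{distance loss} if $\ell(u,y)=\varphi(|u-y|)$, where
$\varphi$ is strictly increasing and unbounded, and
$\varphi(t)=\mathcal{O}(t)$ as $t\to0$. The squared, absolute and Huber
losses, which are the three that \citet{cheng} consider, are distance losses.

A family of sets \emph{shatters} a set $D$ if every subset of $D$ is the
intersection of $D$ with a member of the family. The \emph{pseudo-dimension}
of a class of real functions $g$ is the largest size of a set shattered by the
sets $\{(z,t):g(z)>t\}$.

\section{The Proposed Proof}
We first state the counting lemma and then the four theorems, numbered as in
\citet{cheng}. Appendices A--D contain the complete proofs.

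\paragraph{Notations.}
The candidate set $S\subseteq\Y$ is finite and contains $Y$. The training
examples $Z_i=(X_i,S_i)$, $i\le n$, are independent copies of $Z=(X,S)$. The
ambiguity degree is $\gamma<1$. As in \citet{cour}, it is conditional on the
input and its label. Since $Y=f^\star(X)$, this means that for almost every
$x$,
\begin{equation}\label{eq:amb}
\Prob(u\in S\mid X=x)\le\gamma\qquad\text{for all }u\ne f^\star(x).
\end{equation}
Losses, weights and models are measurable, and a learned prediction is jointly
measurable in the sample and the input. Ties between empirical minimizers may
be broken by any such rule. In the convergence results, we assume
$\ell(f(x),y)\le M<\infty$ for all $f\in\F$, all $x$ and all $y\in\Y$. For
$n\ge d\ge1$ and $0<\delta<1$, we write
\[
r_n=\frac2n\Big\lceil d\log_2\frac{2en}{d}+\log_2\frac1\delta\Big\rceil .
\]

\subsection{The Counting Lemma}
Attach a function $g_f\ge0$ to each model $f$, and fix a tolerance
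$\varepsilon\ge0$. Given a list $z_1,\dots,z_m$, we say that $f$
\emph{isolates} an index set $T$ if
\[
g_f(z_i)>\varepsilon\ \text{ for }i\in T,
\qquad g_f(z_i)=0\ \text{ for }i\notin T.
\]
\begin{lem}\label{lem:count}
Suppose that on every list of at most $2n$ examples, the models in $\F$
isolate at most $N$ index sets, where $N\ge1$. Let a learning rule return
$\widehat f\in\F$ with $g_{\widehat f}(Z_i)=0$ for all $i\le n$, almost
surely. Then, with probability at least $1-\delta$,
\[
V:=\Prob\big(g_{\widehat f}(Z)>\varepsilon\mid Z_1,\dots,Z_n\big)
\le\frac2n\Big\lceil\log_2\frac N\delta\Big\rceil .
\]
\end{lem}
The reason is that $\E V^k$ is the probability of missing all of $k$ held-out
examples. There are $\binom{n+k}{k}$ ways to choose the held-out set, and at
most $N$ of them can be missed entirely.

\subsection{The Identification Method}
Put $\ell_\mn(u,S)=\min_{y\in S}\ell(u,y)$ and
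$R_\mn(f)=\E\,\ell_\mn(f(X),S)$. Let $\widehat f_\mn$ minimize the
corresponding sample average over $\F$.

\paragraph{Model Consistency.}
A correct prediction always lies in the candidate set, while a wrong one has a
fixed chance of falling outside it.
\begin{thm}\label{thm1}
Every model $f$ satisfies
\begin{equation}\label{eq:compare}
(1-\gamma)\,\Prob(f(X)\ne Y)\le\Prob(f(X)\notin S)\le\Prob(f(X)\ne Y).
\end{equation}
Moreover, $R_\mn(f^\star)=0$, and the minimizers of $R_\mn$ are exactly the
models equivalent to $f^\star$.
\end{thm}

\paragraph{Convergence Analysis.}
\citet{cheng} state their theorem with the pseudo-dimension of one class and
prove it with that of another. Part (a) below uses the class from their proof,
and part (b) uses the class from their statement.
\begin{thm}\label{thm2}
Each of the following conclusions holds with probability at least $1-\delta$.
\begin{enumerate}
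\item[(a)] If $\{(x,S)\mapsto\ell_\mn(f(x),S):f\in\F\}$ has pseudo-dimension
at most $d$, then
\[
R_\mn(\widehat f_\mn)-R_\mn(f^\star)\le Mr_n
\qquad\text{and}\qquad
R(\widehat f_\mn)\le\frac{Mr_n}{1-\gamma}.
\]
\item[(b)] If $\{x\mapsto\ell(f(x),y):f\in\F,\ y\in\Y\}$ has pseudo-dimension
at most $d$ and $\ell$ is a distance loss, then
\[
R_\mn(\widehat f_\mn)-R_\mn(f^\star)
=\mathcal{O}\Big(\frac{d\log n+\log(1/\delta)}{n}\Big),
\]
with a constant that depends only on $\varphi$, $M$ and $\Y$.
\end{enumerate}
\end{thm}
In both cases the estimation error is $\mathcal{O}(1/\sqrt n)$. Taking
$\delta=1/n$ gives the same conclusion in expectation. Part (b) is false for
unrestricted losses, as the second example below shows.

\subsection{The Progressive Identification Method}
Let $(w_y)_{y\in S}$ be nonnegative weights with sum one. They may depend on
$x$, $S$ and the prediction $f(x)$. Put
$\ell_\wet(f(x),S)=\sum_{y\in S}w_y\,\ell(f(x),y)$, and define $R_\wet$ and
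$\widehat f_\wet$ as before. We assume that, almost surely,
\begin{equation}\label{eq:weights}
w_Y=1\quad\text{when the prediction is }Y.
\end{equation}
Theorem 3 of \citet{cheng} assumes more, namely the \emph{oracle weights},
for which $w_Y=1$ whatever the prediction is.

\paragraph{Model Consistency.}
An average is at least a minimum, so Theorem~\ref{thm1} carries over.
\begin{thm}\label{thm3}
Under \eqref{eq:weights}, $R_\wet(f^\star)=0$, and the minimizers of $R_\wet$
are exactly the models equivalent to $f^\star$.
\end{thm}

\paragraph{Convergence Analysis.}
We read the original Theorem 4 as retaining the assumption on the weights from
Theorem 3. The third example below shows that it fails for arbitrary weights.
\begin{thm}\label{thm4}
Under \eqref{eq:weights}, Theorem~\ref{thm2}(a) holds with $\ell_\wet$,
$R_\wet$ and $\widehat f_\wet$ in place of $\ell_\mn$, $R_\mn$ and
$\widehat f_\mn$. For the oracle weights, so does Theorem~\ref{thm2}(b).
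\end{thm}

\paragraph{Weighting Function Design.}
The weights used in practice by \citet{cheng} are proportional to
$\exp(\beta_2\,\ell(f(x),y)^{-\beta_1})$, with $\beta_1,\beta_2>0$. Extended
by continuity in the losses, they give weight one to a candidate of zero loss.
They therefore satisfy \eqref{eq:weights}, and Theorem~\ref{thm3} and the first
part of Theorem~\ref{thm4} apply to them without an oracle.

\section{Examples}
We have made three conventions explicit. The following examples show that the
original statements fail if any one of them is simply dropped.

\paragraph{The Ambiguity Degree.}
Let $X$ be uniform on $[0,1]$, with $Y=X$ and $S=\{X,X+1\}$. Every fixed real
number lies in $S$ with probability zero. Yet the wrong model $f(x)=x+1$ has
$R_\mn(f)=0$. Hence the probability in \eqref{eq:amb} has to be conditional.

\paragraph{The Loss.}
Keep $X$ and $Y$, and take $S=\{Y\}$ and $\ell(u,y)=\mathbf{1}[u\ne y]$. Let
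$\F$ consist of the identity and, for each finite $A\subseteq[0,1]$, the model
$f_A(x)=x+2\cdot\mathbf{1}[x\notin A]$. These models are injective, so each
binary function $x\mapsto\ell(f(x),y)$ has at most one zero. The class in
Theorem~\ref{thm2}(b) thus has pseudo-dimension one. When $A$ is the set of
training inputs, $f_A$ is an empirical minimizer with $R_\mn(f_A)=1$. Hence
that capacity hypothesis needs a condition on the loss.

\paragraph{The Weights.}
Let $Y=0$ and $S=\{0,U\}$, with $U$ uniform on $(0,1)$ and independent of $X$.
Use the squared loss, equal weights, and constant models $c\in[0,1]$. Then
$\gamma=0$ and $R_\wet(c)=c^2-c/2+1/6$. The empirical minimizer is half the
sample mean of $U$, which tends to $1/4$. So
$R_\wet(\widehat f_\wet)-R_\wet(f^\star)$ tends to $-1/16$, and the learned
model does not approach $f^\star=0$. A uniform deviation theorem still bounds
this difference from above. That bound does not express consistency, and we do
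not reprove it.

\section{Conclusion}
We proved the model consistency of both identification methods from one
conditioning inequality and one count of held-out sets. The proof needs no
uniform deviation bound, and it improves the stated rate to
$\mathcal{O}(\log n/n)$. Like the original result, it assumes
$R(f^\star)=0$. With noisy true labels the training loss need not vanish, and
a different argument would be required.

\appendix
\section{A\quad Proof of Theorem 1}
Given $X=x$, the event $f(x)\notin S$ has probability zero if
$f(x)=f^\star(x)$. Otherwise its probability lies in $[1-\gamma,1]$, by
\eqref{eq:amb}. Averaging over $x$ gives \eqref{eq:compare}. Since
$\ell_\mn(u,S)$ is nonnegative and vanishes exactly when $u\in S$,
\[
R_\mn(f)=0\iff\Prob(f(X)\notin S)=0\iff\Prob(f(X)\ne f^\star(X))=0.
\]
The minimum of $R_\mn$ is therefore zero, and it is attained exactly at the
models equivalent to $f^\star$.\qed

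\section{B\quad Proof of Theorem 2}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $k=\lceil\log_2(N/\delta)\rceil$. Since $V\le1$, we may assume $k\le n$.
Draw $n+k$ independent examples. For each set $T$ of $k$ indices, train on the
other $n$ examples, and let $E_T$ be the event that the resulting model $f$
has $g_f(Z_i)>\varepsilon$ for all $i\in T$. By independence,
$\Prob(E_T)=\E V^k$. Almost surely, whenever $E_T$ occurs, that model isolates
$T$. So at most $N$ of these events occur, and taking expectations gives
\[
\binom{n+k}{k}\,\E V^k\le N.
\]
As $\binom{n+k}{k}\ge(n/k)^k$, Markov's inequality yields
$\Prob(V>2k/n)\le\big(\tfrac{n}{2k}\big)^k\,\E V^k\le N2^{-k}\le\delta$.
\end{proof}

The number $N$ is supplied by the Sauer--Shelah lemma.
\begin{lem}\label{lem:sauer}
Let $m\ge d\ge1$. On a ground set of at most $m$ elements, a family of subsets
that shatters no set of size $d+1$ has at most $(em/d)^d$ members.
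\end{lem}
\begin{proof}
We show by induction on its size that a family shatters at least as many sets
as it has members. A family with one member shatters $\emptyset$. Split a
larger family into two nonempty parts according to whether a member contains a
suitable element $i$. Neither part shatters a set containing $i$. The whole
family shatters every set that either part shatters, and it also shatters
$D\cup\{i\}$ whenever both parts shatter $D$. This completes the induction.
The family in the lemma thus has at most
$\sum_{j\le d}\binom mj\le(m/d)^d(1+d/m)^m\le(em/d)^d$ members.
\end{proof}

Almost surely, $f^\star$ has zero loss $\ell_\mn$ on every training example.
The same then holds for the empirical minimizer $\widehat f_\mn$. Recall also
that $R_\mn(f^\star)=0$.

\paragraph{Part (a).}
Take $g_f(x,S)=\ell_\mn(f(x),S)$ and $\varepsilon=0$. The isolated sets are
the sets $\{i:g_f(z_i)>0\}$, and by hypothesis they shatter no $d+1$ indices.
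Lemma~\ref{lem:sauer} allows $N=(2en/d)^d$, so Lemma~\ref{lem:count} gives
$V\le r_n$ with probability at least $1-\delta$. Here $V$ is the probability
that the prediction on a fresh example lies outside its candidate set. Hence
$R_\mn(\widehat f_\mn)\le MV$, and \eqref{eq:compare} gives
$R(\widehat f_\mn)\le MV/(1-\gamma)$.\qed

\paragraph{Part (b).}
If $\Y$ has one element, the hypothesis is that of part (a). Otherwise fix
distinct $a,b\in\Y$, and fix $B$ with $\varphi(B)>M$. Then $|f(x)-y|<B$ for
all $f$, $x$ and $y\in\Y$. Take $g_f(x,S)=\min_{y\in S}|f(x)-y|$ and
$\varepsilon=1/n$, with $n$ so large that $\varepsilon<|a-b|$. Given a list of
at most $2n$ examples, define for $c\in\{a,b\}$
\[
P_c(f)=\big\{(i,j):\ j\in\mathbb{Z},\ 0\le j\le Bn,\
\ell(f(x_i),c)>\varphi(j\varepsilon)\big\}.
\]

Suppose that $f$ and $h$ isolate different sets. At some index $i$, one of
$g_f,g_h$ is zero and the other exceeds $\varepsilon$. So $u=f(x_i)$ and
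$v=h(x_i)$ satisfy $|u-v|>\varepsilon$. By the triangle inequality, some
$c\in\{a,b\}$ has $|u+v-2c|\ge|a-b|$. For this $c$,
\[
\big|\,|u-c|-|v-c|\,\big|=\min\{|u-v|,\ |u+v-2c|\}>\varepsilon.
\]
A multiple of $\varepsilon$ therefore lies strictly between $|u-c|$ and
$|v-c|$, and so $P_c(f)\ne P_c(h)$.

Thus there are no more isolated sets than pairs $(P_a(f),P_b(f))$. For each
$c$, the hypothesis implies that the sets $P_c(f)$ shatter no $d+1$ pairs
$(i,j)$. Lemma~\ref{lem:sauer} allows $N=(2en(Bn+1)/d)^{2d}$. Since
$\ell_\mn(f(x),S)=\varphi(g_f(x,S))$, Lemma~\ref{lem:count} gives, with
probability at least $1-\delta$,
\[
R_\mn(\widehat f_\mn)\le\varphi(1/n)+MV
\le\varphi(1/n)+\frac{2M}{n}
\Big\lceil2d\log_2\frac{2en(Bn+1)}{d}+\log_2\frac1\delta\Big\rceil .
\]
As $\varphi(1/n)=\mathcal{O}(1/n)$, this is the claimed bound.\qed

\section{C\quad Proof of Theorem 3}
If $f$ is equivalent to $f^\star$, then \eqref{eq:weights} gives
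$R_\wet(f)=0$. For every other $f$, we have $R_\wet(f)\ge R_\mn(f)>0$ by
Theorem~\ref{thm1}.\qed

\section{D\quad Proof of Theorem 4}
By \eqref{eq:weights}, $f^\star$ almost surely has zero weighted loss on every
training example. Hence so does $\widehat f_\wet$.

For part (a), apply Lemmas~\ref{lem:count} and~\ref{lem:sauer} with
$g_f(x,S)=\ell_\wet(f(x),S)$ and $\varepsilon=0$. With probability at least
$1-\delta$ we get $V\le r_n$, and $R_\wet(\widehat f_\wet)\le MV$. A
prediction outside $S$ has positive weighted loss, so \eqref{eq:compare} also
gives $R(\widehat f_\wet)\le MV/(1-\gamma)$.

For part (b), the oracle weights give $\ell_\wet=\varphi(g_f)$ almost surely,
where $g_f(x,S)=|f(x)-f^\star(x)|$. The count in Appendix B used only the
inequality $|g_f(x,S)-g_h(x,S)|\le|f(x)-h(x)|$, which this choice also
satisfies. The same $N$ and the same bound follow.\qed

\end{document}
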